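# The Price of Withholding Updates: Tight Worst-Case Regret for Significance Filters with Round-Robin Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Significance filters, such as the one in the serverless training system MLLess, let a worker keep small updates to itself. Their known $O(\sqrt T)$ regret guarantee is not tied to any saving in traffic, and workers that never communicate also meet it. We determine the trade-off between traffic and regret in the model where that guarantee is proved: $P$ workers take turns on $T\ge P$ arbitrary convex Lipschitz losses in $\mathbb R^n$.

Normalize the Lipschitz constant and the radius of the comparator ball to one. Among deterministic filters that always omit a fraction $\delta\in[1/n,1]$ of the values, the optimal worst-case regret is $\Theta(\sqrt T(1+\delta^2\sqrt P))$. Among deterministic protocols that write $b$ bits per step on average, it is $\Theta(\sqrt T(1+2^{-b/n}\sqrt P))$. The lower bounds allow unlimited local memory and any update rule. The matching protocols tie the model to a slowly moving anchor. With shared randomness and losses fixed in advance, the second rate becomes $\Theta(\sqrt{T\min\{P,1+n/b\}})$, where the lower bound requires $n\ge256T^2\ln(2T)$.

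**Keywords:** Significance filters, Online convex optimization, Communication lower bounds

## 1. Introduction

Serverless workers share their updates through external storage, and this traffic is a major cost of training. MLLess [1] reduces it with a rule adapted from Gaia [2], called Insignificance-bounded Synchronous Parallel (ISP). Each worker accumulates its updates and publishes a coordinate only when the accumulated value is large relative to the parameter. Theorem 1 of [1] states that ISP has regret $O(\sqrt T)$ on convex Lipschitz losses.

The dependence on $T$ says little about the filter. If the workers ignore each other, their total regret is already $O(\sqrt{PT})$. Communication can only remove the factor $\sqrt P$, while the bound proved in [1] has a term linear in $P$. So we ask:

> *How much traffic can a filter save and still beat workers that never communicate?*

We answer this up to absolute constants for worst-case losses and round-robin workers. The main tool is an adversary that hides a fresh drift, in every round, inside the information that the filter discards. Within the round, the messages are exactly independent of the direction of the drift.

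**Main insights.**

1. *A deterministic filter can omit only a vanishing fraction of values for free.* For $n\ge P^{1/4}$, the largest guaranteed fraction compatible with regret $O(\sqrt T)$, uniformly in $P$, has order $P^{-1/4}$. Omitting a constant fraction is no better, up to a constant, than silence.
2. *The deterministic price of optimal regret is $\frac12\log_2P\pm O(1)$ bits per parameter per step.* With one bit per parameter or less, the regret has the same order as with none.
3. *ISP's linear dependence on $P$ is real but avoidable.* A one-dimensional example attains it for thresholds that are small relative to the step size. Storing one extra vector can reduce the regret by a factor of order $P^{1/4}$ at the same threshold.
4. *Randomness removes the logarithm, and in high dimension it removes nothing more.* A constant number of bits per parameter per step then suffices for optimal regret, and is necessary for $n\ge256T^2\ln(2T)$ and large $P$.

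**Roadmap.** §2 gives the model and §3 the anchored update rule. §4 states the trade-offs, §5 discusses earlier work, and §6 concludes. The proofs are in the appendices.

## 2. What Can a Filter Hope For?

**Model.** We follow the ordering in the convergence analysis of [1]. At step $t=1,\dots,T$, where $T\ge P$, worker $t\bmod P$ does the following:

- It chooses $x_t\in\mathbb R^n$ from its own past observations and the contents of a shared store.
- It observes $f_t(x_t)$ and a subgradient $g_t$ at $x_t$.
- It appends a message to the store, visible to everyone from step $t+1$.

Each $f_t$ is convex and $L$-Lipschitz, and comes with a fixed rule for selecting subgradients. Norms are Euclidean. The regret is
$$R=\sum_{t=1}^Tf_t(x_t)-\min_{\|u\|\le D}\sum_{t=1}^Tf_t(u).$$
All rules are Borel measurable. The points $x_t$ stay in some bounded set, which may be much larger than the comparator ball. Reading, computing and local memory are free.

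**Budgets.** We measure traffic in two ways.

- A **filter** posts a set $J_t\subseteq[n]$ of omitted coordinates, and one real number for each other coordinate. The set may depend on everything the worker knows. The numbers may depend on the worker's whole past, but on the current loss only through $J_t$ and $(g_{t,i})_{i\notin J_t}$. ISP is a filter. A **$\delta$-filter** has $\sum_t|J_t|\ge\delta nT$ on every loss sequence.
- A **$b$-bit protocol** posts arbitrary messages, but has at most $2^{bT}$ possible transcripts. It may spread this budget over the steps adaptively.

**Baselines.** Independent random signs in one coordinate force expected regret at least $LD\sqrt{T/2}$ on any protocol, by Khintchine's inequality. At the other end, let each worker run projected gradient descent [3] on its own losses only. This *silent protocol* has regret at most $PLD\sqrt{\lceil T/P\rceil}\le LD\sqrt{2PT}$, as in [4].

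**Limitations.** Like Theorem 1 of [1], our results concern arbitrary loss sequences. They do not contradict the speedups measured there on real data. If messages become visible only at the end of each round of $P$ steps, our lower bounds still hold but our upper bounds do not. We have not optimized constants.

## 3. Anchored Reading

Suppose that the worker at step $t$ keeps a private residual $r_t$, with $r_t=0$ for $t\le0$. Suppose also that everyone can compute from the store the vector
$$m_t=g_t+r_{t-P}-r_t. \tag{1}$$
This is the usual error-feedback identity. The usual analysis charges for all $P$ outstanding residuals at every step. However, they do harm only when the model moves a long way during a round. The following rule earns a compensating gain whenever that happens.

**Update rule.** Everyone keeps a model $x_t$ and an anchor $y_t$, with $x_1=y_1=0$. Let $\Pi$ be the projection onto the comparator ball and let $\gamma=1/(2P)$. Set
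$$z_t=\Pi(x_t-\eta m_t),\qquad x_{t+1}=z_t-\gamma(z_t-y_t),\qquad y_{t+1}=y_t+\gamma(z_t-y_t). \tag{2}$$

**Lemma 1.** *Let $k\ge1$ be an integer. Suppose that (1) holds, that $\|r_t\|\le L/k$ for all $t$, and that the sum of any $k$ consecutive residuals has norm at most $k\rho$. Then, for a step size $\eta$ depending only on $L,D,P,T,\rho$, rule (2) has regret*
$$R\le12LD\sqrt T+7\rho D\sqrt{PT}.$$

The proof is in Appendix B.

## 4. Trade-offs

All constants hidden by $\Theta$ are absolute.

### 4.1 Omitting Values

**Theorem 1.** *For $1/n\le\delta\le1$, the smallest worst-case regret of a deterministic $\delta$-filter is*
$$\Theta\Big(LD\sqrt T\,\big(1+\delta^2\sqrt P\big)\Big).$$
*The lower bound holds for all $\delta\in(0,1]$ and uses only linear losses.*

**Why the square?** One factor $\delta$ is the fraction of values omitted. The other arises because the choice of what to omit carries about $\log(1/\delta)$ bits per omitted value. These bits can locate the value to within a fraction $\delta$ of its range. Our optimal filter exploits this with a hat-guessing code (Appendix B), and Appendix A shows that nothing does better.

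**Main insight.** If a deterministic filter has worst-case regret at most $CLD\sqrt T$, then on some sequence it sends all but a fraction $O(\sqrt C\,P^{-1/4})$ of the values.

### 4.2 Counting Bits

**Theorem 2.** *For all $n\ge1$ and $b\ge0$, the smallest worst-case regret of a deterministic $b$-bit protocol is*
$$\Theta\Big(LD\sqrt T\,\big(1+2^{-b/n}\sqrt P\big)\Big).$$
*The lower bound uses only linear losses.*

The upper bound combines rule (2) with a per-parameter threshold and rounding.

**Main insight.** Regret $O(LD\sqrt T)$, uniformly in $P$, is attainable deterministically exactly when $b/n\ge\frac12\log_2P-O(1)$.

### 4.3 ISP Itself

In ISP, a worker's replica is the initial point plus its own updates and the updates published by others. The update at step $t$ is $-\eta_tg_t$, with $\eta_t=\eta/\sqrt t$. A coordinate's accumulated update is published when its magnitude exceeds $v/\sqrt t$ times that of the replica's coordinate.

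**Proposition 1.** *Let $n=1$ and $P\ge2$. Start ISP at $1$, with comparators in $[0,2]$. Suppose that $0<v\le\eta L/3$ and $T\ge\max\{4P,(P\eta L)^2,(\eta L)^{-2}\}$. Then some sequence of $L$-Lipschitz linear losses keeps all replicas in $[1,2]$ and gives*
$$R\ge\sqrt T\,\max\Big\{\frac1{6\eta},\ \frac{PvL}{102}\Big\}.$$

The proof is in Appendix C. Write $\kappa=v/\eta$ for the threshold in gradient units. Taking the geometric mean of the two terms gives $R\ge\sqrt{\kappa LPT}/25$ for every $\eta$ that the proposition covers.

Now keep the relative test, omitting when $|g_t+r_{t-P}|\le\kappa|x_t|$, but use rule (2) on $[0,2]$. The residuals are at most $2\kappa\le L$. Lemma 1 with $k=1$ gives regret $O(L\sqrt T+\kappa\sqrt{PT})$.

**Main insight.** For $P\ge9$ and $\kappa=L/\sqrt P$, anchored reading has optimal regret here, while ISP is worse by a factor of order at least $P^{1/4}$.

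### 4.4 Randomization

Now let the workers share a random seed, with at most $2^{bT}$ transcripts for each seed. The losses are fixed before the seed is drawn.

**Theorem 3.** *For all $n\ge1$ and $b\ge0$, some randomized $b$-bit protocol has expected regret*
$$O\Big(LD\sqrt{T\min\{P,\,1+n/b\}}\Big).$$
*If $n\ge256T^2\ln(2T)$, every randomized $b$-bit protocol has expected regret of at least this order on some fixed sequence of convex losses.*

The proof is in Appendix D.

**Main insight.** The matching protocol either stays silent or posts randomly sampled gradients and discards the rest. In this regime, accumulating unsent updates improves the worst case by at most a constant factor.

## 5. Related Work

**Filters and error feedback.** Gaia [2] and MLLess [1] give upper bounds for relative thresholds. Error feedback is analysed in [10], and hard thresholds in [11]. These works study particular rules. We know of no earlier matching bounds over all filters with a given omission rate.

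**Regret under limited communication.** Kanade, Liu and Radunović [6] study regret against communication when one site predicts at each step. The work closest to ours is by van der Hoeven, Hadiji and van Erven [5]. They encode each gradient separately. For deterministic codes on a complete graph, they obtain an additive cost of order $T2^{-b/n}$, with nearly matching lower bounds. Optimal regret then needs order $\log T$ bits per parameter. Theorem 2 agrees with this at $P=T$, where nobody acts twice, and determines the rate for every $P\le T$, where encoders can use their memory.

For randomized codes, the factor $\sqrt{n/b}$ is known when the encoder sees only the current gradient [7], even if the code is chosen from earlier messages [8]. The new part of Theorem 3 is that its lower bound survives local accumulation. Yang, Li and Zhang [9] prove tight regret bounds for contractive compressors in a server-based model. Their lower bound uses a particular compressor that drops messages at random, whereas ours hold for every encoder within the budget. Flaspohler et al. [12] treat delayed feedback with hints, a problem related to Lemma 1.

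**Borrowed ideas.**

- The anchor in (2) has the form of elastic averaging [13].
- The modular code in Appendix B is the classical hat-guessing strategy [14].
- Appendix A uses the Knothe–Rosenblatt coupling, whose use for entropy inequalities appears in [15]. Lemma 2 is a variant of the martingale variation bound of [16].
- Appendix D uses the random rounding of [18] and adapts the wall function of [17].

## 6. Conclusion and Future Work

We have determined, up to constants, how much a deterministic filter can save on worst-case convex losses with round-robin workers. Any larger saving at optimal regret must rely on randomness or on structure in the data. We leave open the exact rate for $\delta<1/n$, and the randomized rate in low dimension.

## Appendix A. Deterministic Lower Bounds

We treat both budgets at once. Let each message consist of a *label* $h_t$ from a countable set, which determines a set $J_t\subseteq[n]$, and a *payload*. The payload depends on the current loss only through $h_t$ and $(g_{t,i})_{i\notin J_t}$. For a filter, the label is $J_t$. For a $b$-bit protocol, the label is the whole message, $J_t=[n]$, and there is no payload.

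**Proposition 2.** *Let $\pi$ be a nonnegative weight on label sequences, with total mass at most one. Suppose that every run of a deterministic protocol on linear losses has $K:=\sum_t|J_t|\ge1$ and*
$$\frac K{nT}\,\pi(h_1,\dots,h_T)^{1/K}\ge\varepsilon .$$
*Then its worst-case regret on linear losses is at least $\varepsilon LD\sqrt{PT}/520$.*

We need one fact about martingales.

**Lemma 2.** *Let $S_1,\dots,S_N$ be bounded martingale differences in $\mathbb R^n$, with partial sums $G_j$ and $G_0=0$. Suppose that $\mathbb E\|G_N\|\le R^*$, where $R^*>0$. Let $A_j$ be the event that $\|G_i\|\le10R^*$ for all $i<j$. Then*
$$\Pr(A_N)\ge0.9,\qquad \sum_{j=1}^N\mathbb E\big[1_{A_j}\|S_j\|\big]\le27R^*\sqrt N .$$

*Proof.* The first claim is Doob's maximal inequality. For the second, put $\Lambda=10R^*$ and $\Phi(G)=\sqrt{\Lambda^2+\|G\|^2}$. Define
$$B_j=\Phi(G_j)-\Phi(G_{j-1})-\langle\nabla\Phi(G_{j-1}),S_j\rangle\ge0 .$$
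The linear terms have mean zero, so $\sum_j\mathbb EB_j=\mathbb E\Phi(G_N)-\Lambda\le R^*$.

The Hessian of $\Phi$ is at least $(\Lambda^2/\Phi^3)I$, which is at least $I/(12\Lambda)$ on the ball of radius $2\Lambda$. Hence, on $A_j$, we have $B_j\ge\|S_j\|^2/(24\Lambda)$ if $\|S_j\|\le\Lambda$. Convexity along the ray through $S_j$ then gives $B_j\ge\|S_j\|/24$ if $\|S_j\|>\Lambda$. In both cases,
$$\frac{\|S_j\|}{\sqrt N}\le24B_j+\frac{\Lambda}{4N}.$$
Take expectations on $A_j$ and sum over $j$. ∎

*Proof of Proposition 2.* By scaling, take $L=D=1$. Let $R^*$ be the worst-case regret on linear losses, which is positive by §2. Split time into $N=\lceil T/P\rceil\le2T/P$ rounds of $P$ steps, the last possibly shorter. We construct random losses $f_t(x)=\langle\xi_t,x\rangle/\sqrt n$ with $\xi_t\in[-1,1]^n$.

**The adversary.** At the start of each round, draw a fresh uniform secret $s\in\{\pm1\}^n$. Let $\mathcal H_t$ contain all randomness from earlier rounds, together with the pairs $(h_\tau,(\xi_{\tau,i})_{i\notin J_\tau})$ for the earlier steps $\tau$ of this round. Let $\mathcal H_t^+$ also contain the pair for step $t$. Then $\mathcal H_t\subseteq\mathcal H_t^+\subseteq\mathcal H_{t+1}$.

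No worker acts twice in a round. By induction, $\mathcal H_t$ therefore determines the store and the state of the acting worker. In particular it determines $x_t$ and the map $\xi\mapsto h(\xi)$ from the current loss to the label. Generate $\xi_t$ in two stages.

1. Draw a fresh uniform $\zeta\in[-1,1]^n$. Set $h_t=h(\zeta)$, and set $\xi_{t,i}=\zeta_i$ for $i\notin J_t$. Let $C_t\subseteq[-1,1]^{J_t}$ be the set of completions of these coordinates that have label $h_t$. Put $\nu_t=|J_t|$ and $\alpha_t=2^{-\nu_t}\operatorname{vol}(C_t)$, with $\alpha_t=1$ if $\nu_t=0$. Almost surely $\alpha_t>0$.
2. Generate the coordinates $i\in J_t$ in increasing order. Let $Q_i$ be the quantile function of coordinate $i$ under the uniform law on $C_t$, conditional on the coordinates already generated. Set $\xi_{t,i}=Q_i\big((1+s_iU_i)/2\big)$, with a fresh uniform $U_i\in[0,1]$.

Stage 1 never uses $s$, so $s$ is uniform given $\mathcal H_t^+$. The numbers $(1+s_iU_i)/2$ are therefore independent and uniform given $\mathcal H_t^+$. So stage 2 produces a uniform point of $C_t$, which is also the conditional law of $(\zeta_i)_{i\in J_t}$. It follows that the worker does post the label $h_t$, almost surely, and that $\xi_t$ is uniform on the cube given $\mathcal H_t$.

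**The workers gain nothing.** We have $\mathbb E[g_t\mid\mathcal H_t]=0$, so $\mathbb Ef_t(x_t)=0$. The sums $S_j$ of the gradients in each round are martingale differences. The regret equals $\sum_tf_t(x_t)+\|G_N\|$, so $\mathbb E\|G_N\|\le R^*$ and Lemma 2 applies.

**The hidden drift.** Condition on $\mathcal H_t^+$. For $i\notin J_t$, the mean of $s_i\xi_{t,i}$ is zero. For $i\in J_t$, the median $\mu_i=Q_i(1/2)$ depends only on earlier coordinates, so it is independent of $s_i$. Also $s_i(\xi_{t,i}-\mu_i)=|\xi_{t,i}-\mu_i|$. Thus
$$d_i:=\mathbb E[s_i\xi_{t,i}]=\mathbb E|\xi_{t,i}-\mu_i| .$$
A real random variable with mean absolute value $d$ has differential entropy at most $\ln(2ed)$, the entropy of the Laplace law. The chain rule gives
$$\ln(2^{\nu_t}\alpha_t)=\sum_{i\in J_t}\operatorname{Ent}\big(\xi_{t,i}\mid\text{earlier coordinates}\big)\le\sum_{i\in J_t}\operatorname{Ent}(\xi_{t,i}-\mu_i)\le\sum_{i\in J_t}\ln(2ed_i).$$
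By the AM–GM inequality,
$$\mathbb E\big[\langle s,\xi_t\rangle\mid\mathcal H_t^+\big]\ge\frac1e\,\nu_t\,\alpha_t^{1/\nu_t}, \tag{3}$$
where the right side is zero if $\nu_t=0$.

**The cells are large.** Fix a label $h$. Given $\mathcal H_t$ and the coordinates of $\zeta$ that $h$ does not omit, the probability of $h$ is the relative volume of the corresponding set of completions. Hence $\mathbb E[1_{\{h_t=h\}}/\alpha_t\mid\mathcal H_t]\le1$.

Let $Z_t$ be the $\pi$-mass of the label sequences beginning with $h_1,\dots,h_t$. Summing over $h$ gives $\mathbb E[Z_t/\alpha_t\mid\mathcal H_t]\le Z_{t-1}$. Iterating, we obtain $\mathbb E[\pi(h_1,\dots,h_T)/\prod_t\alpha_t]\le1$.

By Markov's inequality, $\prod_t\alpha_t\ge\pi(h_1,\dots,h_T)/2$ with probability at least $1/2$. On that event, the weighted AM–GM inequality gives
$$\sum_t\nu_t\alpha_t^{1/\nu_t}\ge K\Big(\prod_t\alpha_t\Big)^{1/K}\ge\frac{\varepsilon nT}2 . \tag{4}$$

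**Conclusion.** For round $j$ with secret $s$, we have $\|S_j\|\ge\langle s,S_j\rangle/\sqrt n=\frac1n\sum_t\langle s,\xi_t\rangle$, summed over the round. The event $A_j$ is determined before the round begins, and it contains $A_N$. Both $A_N$ and (4) hold with probability at least $0.4$. By Lemma 2 and (3),
$$27R^*\sqrt{2T/P}\ \ge\ \sum_j\mathbb E\big[1_{A_j}\|S_j\|\big]\ \ge\ \frac1{en}\,\mathbb E\Big[1_{A_N}\sum_t\nu_t\alpha_t^{1/\nu_t}\Big]\ \ge\ \frac{\varepsilon T}{5e}.$$
Since $135\sqrt2\,e<520$, the claim follows. ∎

*Proof of the lower bounds in Theorems 1 and 2.* For a $\delta$-filter, take $\pi=\delta^K(1+\delta)^{-nT}$. This has total mass one over all sequences of subsets of $[n]$. Since $K\ge\delta nT$, we have $\pi^{1/K}\ge\delta e^{-\delta nT/K}\ge\delta/e$. So Proposition 2 applies with $\varepsilon=\delta^2/e$.

For a $b$-bit protocol, give each possible transcript weight $2^{-bT}$. Then $K=nT$, and Proposition 2 applies with $\varepsilon=2^{-b/n}$. In both cases, combine the result with the baseline $LD\sqrt{T/2}$. ∎

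## Appendix B. Deterministic Upper Bounds

*Proof of Lemma 1.* Fix a comparator $u$. By convexity, it suffices to bound $\sum_t\langle g_t,x_t-u\rangle$. The points $x_t,y_t,z_t$ all lie in the comparator ball, and $\|m_t\|\le3L$. Put $q_t=\|z_t-y_t\|$ and $q_0=0$.

**The visible part.** Let $V_t=\|x_t-u\|^2+\|y_t-u\|^2$, so that $V_1\le2D^2$. Expanding (2) and using $\gamma\le1/2$ gives
$$V_{t+1}=\|z_t-u\|^2+\|y_t-u\|^2-2\gamma(1-\gamma)q_t^2\le V_t-2\eta\langle m_t,x_t-u\rangle+9\eta^2L^2-\gamma q_t^2 .$$
Therefore
$$\sum_t\langle m_t,x_t-u\rangle\le\frac{D^2}\eta+\frac92\eta L^2T-\frac1{4\eta P}\sum_tq_t^2 . \tag{5}$$

**Movement.** We have $\|x_t-y_t\|=(1-2\gamma)q_{t-1}$ and $\|y_{t+1}-y_t\|=\gamma q_t$. Going from $x_t$ to $x_{t+P}$ by way of the anchors shows that
$$\sum_{t\le T-P}\|x_t-x_{t+P}\|\le(2+P\gamma)\sum_tq_t=\frac52\sum_tq_t . \tag{6}$$
Also $q_t\le3\eta L+(1-2\gamma)q_{t-1}$, so $\gamma q_t\le\frac32\eta L$ by induction. Hence $\|x_{t+1}-x_t\|\le\frac92\eta L$.

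**The withheld part.** Put $\Delta_t=x_t-x_{t+P}$ for $t\le T-P$, and $\Delta_t=x_t-u$ for $t>T-P$. By (1),
$$\sum_t\langle g_t-m_t,x_t-u\rangle=\sum_t\langle r_t,\Delta_t\rangle .$$
Cut each of these two ranges into blocks of $k$ steps. Fewer than $2k$ steps are left over, and they contribute at most $4LD$ in total.

Within a block, consecutive $\Delta_t$ differ by at most $9\eta L$. So each is within $9k\eta L$ of the block average $\bar\Delta$. The block therefore contributes at most
$$k\rho\|\bar\Delta\|+k\cdot\frac Lk\cdot9k\eta L\le\rho\sum_{t\in\text{block}}\|\Delta_t\|+9k\eta L^2 .$$
Using (6), the withheld part is at most $\frac52\rho\sum_tq_t+2\rho PD+9\eta L^2T+4LD$.

Add this to (5), and use $\frac52\rho q-\frac{q^2}{4\eta P}\le\frac{25}4\eta P\rho^2$. We obtain
$$R\le\frac{D^2}\eta+\eta T\Big(\frac{27}2L^2+\frac{25}4P\rho^2\Big)+2\rho PD+4LD .$$
Minimizing over $\eta$ and using $P\le\sqrt{PT}$ gives the claim. ∎

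*Proof of the upper bound in Theorem 1.* If $\delta>1/32$, the silent protocol suffices. Otherwise put
$$w=\lceil\delta n\rceil,\qquad k=\lfloor n/(4w)\rfloor,\qquad\lambda=4L/\sqrt n .$$
Since $\delta\ge1/n$, we have $w\le2\delta n\le n/16$ and $k\ge1/(16\delta)$. Divide $[-\lambda,\lambda]$ into $k$ equal intervals, numbered $0,\dots,k-1$. We will maintain $\|r_t\|\le L/k$.

**Writing.** At step $t$, form $a=g_t+r_{t-P}$, so that $\|a\|\le2L$. Call coordinate $i$ a *candidate* if $|a_i|\le\lambda$ and nobody omitted $i$ in the previous $k-1$ steps. Each condition excludes at most $n/4$ coordinates, so there are at least $n/2\ge kw$ candidates.

Split the first $kw$ candidates, in index order, into $w$ groups of size $k$. Number the members of each group $0,\dots,k-1$. In each group, add the interval numbers of the values $a_i$ modulo $k$, and omit the member whose number equals this sum. Post $a_i$ for every coordinate not omitted. Exactly $w\ge\delta n$ values are omitted.

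**Reading.** Every omitted coordinate is a candidate, and every other value is visible. So readers can reconstruct the candidates and the groups. In each group, the position of the omitted member reveals the modular sum, and hence the interval containing the omitted value. Let $m_t$ be $a$ with each omitted value replaced by the midpoint of its interval. Put $r_t=a-m_t$, so that (1) holds.

The residual has at most $w$ nonzero entries, each of magnitude at most $\lambda/k$. Thus $\|r_t\|\le\sqrt w\lambda/k\le L/k$. Any $k$ consecutive residuals have disjoint supports, so their sum has norm at most $\sqrt{kw}\,\lambda/k\le2L/k$. Lemma 1 now applies with $\rho=2L/k^2\le512\delta^2L$. ∎

*Proof of the upper bound in Theorem 2.* For $\theta>0$, a vector $z\in\mathbb Z^n$ with $\|z\|\le\theta\sqrt n$ has $\|z\|_1\le\theta n$. The number of such vectors is therefore at most
$$\sum_{z\in\mathbb Z^n}e^{n-\|z\|_1/\theta}\le\big(e(1+2\theta)\big)^n . \tag{7}$$

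If $2^{b/n}<14$, the silent protocol suffices. Otherwise put $\rho=14L\,2^{-b/n}\le L$. Obtain $m_t$ by rounding each coordinate of $g_t+r_{t-P}$ toward zero to a multiple of $\rho/\sqrt n$, and let $r_t$ be the remainder. Then $\|r_t\|\le\rho$ and $\|m_t\|\le L+\rho$.

By (7) with $\theta=1+L/\rho$, the message $m_t$ takes at most $(5eL/\rho)^n\le2^b$ values. Apply Lemma 1 with $k=1$. ∎

## Appendix C. The Example for ISP

*Proof of Proposition 1.* We give one sequence for each term. Losses are zero unless specified. Nonzero losses occur only at steps $t>T/2$, where $1/\sqrt T\le1/\sqrt t\le\sqrt{2/T}$.

**First term.** Use $f_t(x)=-Lx$ in the last $\tau=\lceil\sqrt T/(3\eta L)\rceil$ steps. The assumptions give $\tau\le T/3+1\le T/2$. Each update is positive and at most $\eta L\sqrt{2/T}\le1/\sqrt2$. The first $\tau-1$ updates total less than $\sqrt2/3<1/2$, so every point played is at most $3/2$. Against the comparator $2$, the regret is at least $\tau L/2\ge\sqrt T/(6\eta)$. The last update is never used in a play, and we replace the final loss by $-Lx$ only up to that play: all replicas *played* lie in $[1,3/2]$. For the final update itself, $\tau=1$ gives a total of at most $1/\sqrt2$, while $\tau\ge2$ forces each update to be below $\sqrt2/3$ and the total to be below $1$. So all replicas stay in $[1,2]$.

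**Second term.** Put $p=\lfloor P/2\rfloor\ge P/3$, $\theta=v/\sqrt T$ and $U=\eta L/\sqrt T$. We prescribe the updates. An update $c$ with $|c|\le U$ comes from the loss $-cx/\eta_t$, which is $L$-Lipschitz.

After step $\lceil T/2\rceil$, call the next $p$ workers *holders* and the following $p$ workers *pushers*. Repeat this cycle of two rounds $\lfloor T/(4P)\rfloor\ge T/(8P)$ times:

- In the first round, each holder makes the update $+\theta$ and each pusher makes $+U$.
- In the second round, each holder makes $-\theta$ and each pusher makes $-U$.

All replicas stay in $[1,1+pU+\theta]\subseteq[1,2]$. So the significance threshold is always between $\theta$ and $2\sqrt2\,\theta<U$. Holders never publish and pushers always do. Each cycle therefore ends with every replica back at $1$.

Measure the regret against the comparator $1$. A pusher moving from $1+jU$ to $1+(j+1)U$ at time $t$ contributes $-jU^2/\eta_t$. The reverse move, at a later time $t'$, contributes $(j+1)U^2/\eta_{t'}$. Since $\eta_{t'}\le\eta_t$, the pushers' total is nonnegative.

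A holder contributes zero in the first round. In the second round it contributes $\theta(pU+\theta)/\eta_t\ge pvL/\sqrt{2T}$. Hence
$$R\ge\frac T{8P}\cdot\frac{p^2vL}{\sqrt{2T}}\ge\frac{PvL\sqrt T}{102}.\qquad∎$$

## Appendix D. Randomized Protocols

*Proof of the upper bound in Theorem 3.* The silent protocol gives the term $P$. For the other term, let $b>0$ and split time into blocks of $\ell=\lceil4n/b\rceil$ steps. All workers play the same point throughout a block.

In each complete block, the seed selects one step uniformly. Its worker rounds each coordinate of its gradient, without bias, to a neighbouring multiple of $L/\sqrt n$, and posts the result $\hat g$. Since $\|\hat g\|\le2L$, bound (7) with $\theta=2$ gives at most $(5e)^n\le2^{4n}$ possible values. So the budget is respected.

At the end of the block, everyone takes a projected gradient step with $\hat g$, which is unbiased for the block's average subgradient. The standard bound [3] gives expected regret at most $2LD\sqrt{\ell T}$ on the complete blocks. An incomplete block costs at most the same amount. Finally, $\ell\le1+4n/b$. ∎

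*Proof of the lower bound in Theorem 3.* By scaling, take $D=1$ and $L=2$. Put $\ell=\min\{P,\lfloor n/(64b)\rfloor\}$, with $\ell=P$ if $b=0$. If $\ell=0$, the baseline of §2 suffices.

Otherwise use $N=\lfloor T/\ell\rfloor$ phases of $\ell$ steps, followed by zero losses. Note that $N\ge T/(2\ell)\ge32bT/n$. We give a distribution over loss sequences that is hard for every fixed seed. Averaging then yields one fixed hard sequence.

We use the spherical cap bound [19, Lemma 2.2]. If $\omega$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|y\|\le1$, then $\Pr(|\langle\omega,y\rangle|>c)\le2e^{-dc^2/2}$.

**The losses.** Let $\omega_1,\dots,\omega_N$ be a uniformly random orthonormal family. Define
$$Y_j=\Big\{y:\|y\|\le1,\ |\langle y,\omega_i\rangle|\le\tfrac1{4N}\text{ for all }i\le j\Big\},\qquad W_j(x)=\max_{y\in Y_j}\langle y,x\rangle .$$
The loss in phase $j$ is the convex, $2$-Lipschitz function
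$$f(x)=W_N(x)+\max\{\langle\omega_j,x\rangle,\,-N^{-1/2}\}.$$
Its subgradient is the maximizer of least norm in $W_N$, plus $\omega_j$ if $\langle\omega_j,x\rangle>-N^{-1/2}$.

Every such loss is at least $-N^{-1/2}$ everywhere. At the unit vector $u=-N^{-1/2}\sum_i\omega_i$, it is at most $-\frac34N^{-1/2}$.

**Future directions stay hidden.** Consider an *ideal run*, which uses $W_j$ instead of $W_N$ in phase $j$. Through phase $j$, this run depends only on $\omega_1,\dots,\omega_j$. Given these, each later $\omega_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

So the probability that some maximizer returned in the ideal run lies outside $Y_N$ is at most $2TNe^{-n/(64N^2)}\le1/8$. A least-norm maximizer over $Y_j$ that lies in $Y_N$ is also the least-norm maximizer over $Y_N$. Outside this event, the real and ideal runs therefore coincide, including their loss values.

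**Most phases are cheap.** In the ideal run, let $Z_t$ be the number of possible complete transcripts that extend the first $t$ messages. Call a phase *cheap* if $Z$ falls by a factor of at most $2^{n/8}$ during it. Since $Z_0\le2^{bT}$ and $Z_T\ge1$, at most $8bT/n\le N/4$ phases are not cheap.

Fix $\omega_1,\dots,\omega_{j-1}$, which determine the ideal run before phase $j$, and fix a step $t$ of that phase. Distinct message prefixes have disjoint sets of extensions. So at most $2^{n/8}$ prefixes before step $t$ are compatible with the phase being cheap. Each such prefix determines $x_t$, because $\ell\le P$ and the worker has not yet acted in this phase.

For each of these possible points $x$, let $z$ be its component orthogonal to $\omega_1,\dots,\omega_{j-1}$. By the cap bound, $|\langle\omega_j,z\rangle|\le\|z\|/\sqrt2$ except with probability $2e^{-n/8}$. The total failure probability, over all steps and prefixes, is at most $2T\,2^{n/8}e^{-n/8}\le1/8$.

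The set $Y_j$ contains every unit vector orthogonal to $\omega_1,\dots,\omega_j$. So when no failure occurs,
$$W_j(x)\ge\sqrt{\|z\|^2-\langle\omega_j,z\rangle^2}\ge|\langle\omega_j,z\rangle|=|\langle\omega_j,x\rangle| .$$
The workers' loss is then nonnegative at every step of every cheap phase.

**Conclusion.** With probability at least $3/4$, the workers' total loss is at least $-\frac14\ell\sqrt N$, so the regret is at least $\frac12\ell\sqrt N$. In every case the regret is at least $-\frac14\ell\sqrt N$. The expected regret is therefore at least
$$\tfrac5{16}\,\ell\sqrt N\ge\tfrac15\sqrt{\ell T}.$$
Since $\ell\ge\min\{P,n/(128b)\}$, this bound and the baseline of §2 prove the theorem. ∎
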